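# Limits of error control by simulation-calibration along the Lasso path

Claude

*Autonomous unpublished manuscript*

## Abstract

The simulation-calibration test of Pluntz et al. (2024) assesses the next variable on the Lasso path, given a set $A$ of variables already selected. For a fixed $A$ in the Gaussian linear model, it controls the risk of a false selection when the inactive covariates are orthogonal to the active ones. Control of the family-wise error rate (FWER) and false discovery rate (FDR) by the sequential procedure was inferred from this result.

We show that neither control holds in general. With $n$ observations and at least $\log n$ simulations per test, there are standardized designs satisfying the orthogonality condition exactly, with $\exp(O(\log^{10}n))$ covariates, on which both rates tend to $1$ at every fixed level $\alpha$.

We also find where control is lost. Suppose that the number $p$ of covariates satisfies $\log n\ll\log p\le n^{1/3}$ and that at most $k$ variables are selected. Under the same assumptions on orthogonality and simulations, the worst-case FWER of the thresholding procedure tends to $\alpha$ if $k\log^2p\ll n$, and to $1$ if $k\log^2p\gg n$.

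## 1 Introduction

The Lasso (Tibshirani, 1996) ranks the covariates of a regression by their order of entry as the penalty decreases. Turning this ranking into a selection requires a stopping rule. Since Lockhart et al. (2014), one approach has been to test each entering variable in turn.

Pluntz et al. (2024) do this without knowing the noise variance. Given a set $A$, they simulate responses calibrated to have the observed least-squares fit and residual norm on $A$. They then compare the simulated and observed penalties at which a new variable enters. Their extended theorem (Section 8 of their paper) bounds the probability of selecting an inactive variable even when $A$ omits some active ones, provided that active and inactive covariates are orthogonal. They conclude that, under this condition, the iterated test controls the FWER with a simple threshold, and the FDR with the ForwardStop rule of G'Sell et al. (2016). However, the theorem concerns a fixed set, whereas the procedure chooses its sets from the response.

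Fithian et al. (2015) study tests of data-dependent models, including a closely related next-entry test for the Lasso. Their guarantees concern the rejection of a correct model, so a false selection is not counted as an error while some signal remains unselected. Their Proposition 1 uses a specially designed path to inflate the FWER to $2\alpha-\alpha^2$. Su (2018) shows that inactive variables can enter the Lasso path early through their correlation with unselected signal. Orthogonality rules out that mechanism.

Our starting point is the observation of Fan et al. (2012) that refitting $k$ selected variables can underestimate the variance by a relative amount of order $k\log p/n$. In their examples, the bias comes from selecting spurious variables. Here it has to arise before the first false selection, from active variables alone, and each of these has to pass its own test. We show that many weakly correlated measurements of one factor have this effect. A matching upper bound shows that the model size we need is of the smallest possible order, in the range of $p$ given in the abstract. The fixed-set theorem of Pluntz et al. is not contradicted.

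Section 2 gives the notations. Section 3 proves the upper bound, and Section 4 states the lower bounds. Section 5 constructs the designs and Section 6 discusses the results. The longer proofs are in the supplementary material.

## 2 Problem statement and notations

Consider the model
$$Y=\beta_0+X\beta+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_n).$$
The $p$ columns of $X$ are centered and have unit norm. The intercept is not penalized, so we center $Y$ and $\epsilon$ and work in the space $H$ of centered vectors, of dimension $d=n-1$. By scale invariance we take $\sigma=1$.

Let $S=\{j:\beta_j\ne0\}$, let $C$ be its complement, and put $s=|S|$ and $q=|C|$. We call the model **admissible** if
$$X_C^TX_S=0.$$
This is the hypothesis of the extended theorem.

Let $\hat\beta(\lambda,y)$ minimize $\frac12\|y-X\beta'\|^2+\lambda\|\beta'\|_1$, with minimal Euclidean norm if there are several minimizers. Define
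$$\lambda_A(y)=\sup\{\lambda:\hat\beta_j(\lambda,y)\ne0\text{ for some }j\notin A\},$$
$$A(\lambda)=\{j:\hat\beta_j(\lambda',Y)\neq0\text{ for some }\lambda'>\lambda\}.$$
The sets $A(\lambda)$ are the *sets on the path*. In an admissible model, the Lasso separates into a problem on $S$ and a problem on $C$. The first inactive variable therefore enters at
$$h(y)=\max_{j\in C}|X_j^Ty|.$$

Write $P_A$ for the projection on the span of $X_A$, and $R_A=Y-P_AY$. A calibrated response has the form
$$Y'_A=P_AY+R'_A,\qquad R'_A=\|R_A\|\frac{(I-P_A)\zeta}{\|(I-P_A)\zeta\|},\tag{1}$$
where $\zeta$ is an independent standard Gaussian vector in $H$. The conditional p-value and its estimate from $N$ simulations satisfy
$$p_A=\mathrm P\big(\lambda_A(Y'_A)\ge\lambda_A(Y)\mid X,Y\big),\qquad N\hat p_A\mid X,Y\sim\mathrm{Bin}(N,p_A).$$

The procedure tests the sets on the path in increasing order, using fresh simulations each time, and obtains $\hat p_1,\hat p_2,\dots$ It returns the set under test when it halts. Pluntz et al. use two halting criteria:

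- *Thresholding* halts at the first $i$ with $\hat p_i>\alpha$.
- *ForwardStop* halts at the first $i$ with $-i^{-1}\sum_{l\le i}\log(1-\hat p_l)>\alpha$.

The FWER is the probability that the returned set meets $C$. The FDR is the expected proportion of that set which lies in $C$. We write $\mathrm{FWER}_k$ for the probability that thresholding selects an inactive variable at a test with $|A|<k$. The nominal level, allowing for simulation error, is
$$\alpha_N=\frac{\lfloor\alpha N\rfloor+1}{N+1}\le\alpha+\frac{1-\alpha}{N+1}.$$

We use four standard facts. Here $\bar\Phi$ is the Gaussian upper tail and $U$ is uniform on the unit sphere of $\mathbb R^r$.

- **(F1)** For large $r$ and all $x\ge0$, $\mathrm P(\sqrt r|U_1|\ge x)\le6\bar\Phi(x)\le3e^{-x^2/2}$. This follows by multiplying $U_1$ by an independent $\chi_r$ variable. The probability is equivalent to $2\bar\Phi(x)$ when $x^4=o(r)$.
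- **(F2)** The function $e^{x^2/2}\bar\Phi(x)$ is decreasing, and is equivalent to $1/(x\sqrt{2\pi})$ at infinity.
- **(F3)** $\mathrm P(|\chi_r^2-r|\ge2\sqrt{rx}+2x)\le2e^{-x}$ (Laurent and Massart, 2000).
- **(F4)** For $i\le r$, the singular values of an $r\times i$ standard Gaussian matrix are within $\sqrt i+x$ of $\sqrt r$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001).

The abbreviation w.h.p. means with probability tending to $1$. The letter $c$ denotes a positive constant that may change between occurrences.

## 3 Control of the selection error for small models

**Theorem 1.** *There is an absolute constant $K$ such that, for every admissible model, every $\alpha\in(0,1)$ and all $N,k\ge1$,*
$$\mathrm{FWER}_k\le\alpha_N+K\,\frac{\min\{k\log(np),\ s+\log n\}\,\log(np)}{n}.$$

The proof needs the effect of a small error of scale on a p-value. Let $G(t)=\mathrm P(h(U)\ge t)$, with $U$ uniform on the unit sphere of $H$. The following lemma is a spherical counterpart of the Gaussian anti-concentration bound of Chernozhukov et al. (2015).

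**Lemma 1.** *Suppose that $d$ is large, $q\geq 1$ and $8\log(qd)\le d$. Then $G$ is continuous and, for $t>0$ and $0<\delta\le1/2$,*
$$G((1-\delta)t)\le G(t)+30\,\delta\,(1+2\log(qd))+3/d.$$

The proof is in Supplement A.

*Proof of Theorem 1.* Let $k_0$ be the minimum in the statement. Let $\Pi_A$ project on the span of $X_A$ and $X\beta$. Then
$$\|R_A\|^2\ge\|\epsilon\|^2-\|\Pi_A\epsilon\|^2.$$
There are at most $\min\{2^s,(p+1)^k\}$ sets $A\subset S$ with $|A|<k$, and each $\Pi_A$ has rank at most $\min(k,s)$. By (F3), outside an event of probability $O(1/n)$, all these sets satisfy
$$\|R_A\|\ge(1-\delta)\|\epsilon\|,\qquad \delta=K_1k_0/n,\tag{2}$$
with $K_1$ absolute. We may assume that Lemma 1 applies, since otherwise the theorem is trivial for large $K$.

Let $A$ be the set on the path just before the first inactive variable enters. Then $A\subset S$ and $\lambda_A(Y)=h(\epsilon)$. By (1) and orthogonality,
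$$\lambda_A(Y'_A)\ge h(R'_A)\ge\|R_A\|\,h(\zeta/\|\zeta\|).$$
Put $U=\epsilon/\|\epsilon\|$. If $|A|<k$ and (2) holds, Lemma 1 gives
$$p_A\ge G\Big(\frac{h(U)}{1-\delta}\Big)\ge G(h(U))-\eta,\qquad \eta=O\Big(\frac{k_0\log(np)}n\Big).$$

The variable $G(h(U))$ is uniform on $[0,1]$. We can represent the event $\hat p_A\le\alpha$ as $p_A\le B$, where $B$ is the $(\lfloor\alpha N\rfloor+1)$-th smallest of $N$ independent uniform variables, independent of $Y$. Hence $\mathrm{FWER}_k\le\mathrm EB+\eta+O(1/n)$, and $\mathrm EB=\alpha_N$. ∎

## 4 Loss of control

In this section, $\alpha\in(0,1)$ is fixed and $n\to\infty$.

**Theorem 2.** *Suppose that $N\ge\log n$, $\log p/\log n\to\infty$ and $\log p\le n^{1/3}$. With the supremum taken over admissible models of size $n\times p$,*
$$\sup\mathrm{FWER}_k\longrightarrow\begin{cases}\alpha&\text{if }k\log^2p/n\to0,\\[2pt]1&\text{if }k\log^2p/n\to\infty.\end{cases}$$

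**Corollary 1.** *For every $\eta>0$ there is an integer $r$ such that, for all large $n$ and all $N\ge\log n$, thresholding has FWER at least $1-\eta$ in some admissible model with $p=n^r$.*

The models used for Theorem 2 have more active variables than observations. This can be avoided if there are more inactive variables.

**Theorem 3.** *Let $N\ge\log n$. Fix $\kappa\in(1/4,1/3]$ and $\omega<1$ with $3\omega/4+\kappa>1$. There are admissible models with $s=\lfloor n^\omega\rfloor$ and $q=\lfloor\exp(n^\kappa)\rfloor$ such that:*

- *the active columns are linearly independent and have a common positive correlation which is $o(n^{-1/2})$;*
- *the active coefficients are all equal;*
- *the FWER tends to $1$ with both halting criteria.*

False selections can also make up almost all of the returned set.

**Theorem 4.** *Let $N\ge\log n$. There are admissible models with $p\le2\exp(\log^{10}n)$ in which the FDR tends to $1$ with both halting criteria.*

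Theorems 2 and 3 are proved in Section 5.4, and Theorem 4 in Supplement B.

## 5 Construction of the designs

### 5.1 Definition

The construction depends on integers $s,q,m,\nu$. About $m$ active variables will precede the first false selection. Define $L,\tau,\Lambda$ by
$$L=\sqrt{2\log s},\qquad s\bar\Phi(\tau)=m,\qquad 2q\bar\Phi(\Lambda)=1.$$
Take an orthogonal decomposition $H=\mathbb Ru\oplus V\oplus W$ with $\|u\|=1$ and $\dim V=\nu\le n/2$. Put $E=\mathbb Ru\oplus V$, and write $P_V,P_W,P_E$ for the projections on these spaces. Let $D$ be a matrix whose columns $v_1,\dots,v_s$ are unit vectors of $V$.

**Conditions 1.**

1. $s\to\infty$, $L=o(\Lambda)$ and $\log q\le n^{1/3}$.
2. $\log m/\log s\to1-\theta^2$ for some $\theta\in(1/2,1]$. Thus $\tau/L\to\theta$.
3. $mL^2\Lambda^2/n\to\infty$ and $m\Lambda L^3/n\to0$.
4. One of the following holds.
   - *Simplex case:* $\nu=s-1$, and the $v_j$ are the vertices of a regular simplex centered at $0$.
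   - *Random case:* $s\ge n$, $mL^2+L^6=o(\nu)$, and the $v_j$ are independent and uniform on the unit sphere of $V$.

Fix $\gamma\in(1,2\theta)$ and set
$$\rho=\frac{\Lambda}{\gamma mL},\qquad a=\sqrt{1-\rho},\qquad\Delta=\frac{m\rho}\tau,\qquad M=\frac{\Lambda-a\tau+\Delta}{\sqrt\rho}.$$
The conditions give $\Lambda^6=O(n)$ and $m\gg\Lambda^2$. Consequently,
$$\rho\to0,\qquad \Delta\asymp\Lambda/L^2,\qquad \sqrt\rho+1/L=o(\Delta),\qquad \sqrt n\ll mL^2\ll n.\tag{3}$$

The active columns and the response are
$$X_j=\sqrt\rho\,u+a\,v_j\quad(j\in S),\qquad Y=Mu+\epsilon.$$
The $q$ inactive columns are drawn independently and uniformly on the unit sphere of $W$.

This model is admissible. In the simplex case, take $\beta_j=M/(s\sqrt\rho)$ for all $j\in S$. In the random case, any $s-1$ active columns span $E$ almost surely. No coordinate is then constant on the solution set of $X_S\beta_S=Mu$, so a generic solution has no zero coordinate.

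Probabilities below include the draw of $X$. A conclusion that holds w.h.p. also holds w.h.p. for some deterministic sequence of designs, by averaging.

The range of $\gamma$ explains the construction. A selected active variable has a noise component $v_j^T\epsilon$ close to $\tau$. To reproduce $Mu$ from $m$ such variables, least squares gives each of them a coefficient close to $\gamma L$. Because $\gamma L>L$, resampled noise is too small to bring in another active variable, which keeps the p-values low. Because $\gamma L<2\tau$, the fit removes more noise than it adds, which deflates the variance estimate. The next two subsections prove these statements.

### 5.2 The Lasso path

Let $z_j=v_j^T\epsilon$ and $\Gamma_A=D_A^TD_A$. For real $y$, put
$$x_y=\tau+y/\tau,\qquad T_y=\{j:z_j>x_y\},\qquad T=T_{-2}.$$
We first describe a nonnegative Lasso applied to noise alone:
$$g(x)=\operatorname*{arg\,min}_{g\ge0}\ \tfrac12\|\epsilon-Dg\|^2+x\,\mathbf 1^Tg.$$

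**Lemma 2.** *Suppose that $m\to\infty$ and that Conditions 1.2 and 1.4 hold. There is a sequence $\delta\to0$ such that (i) and (ii) hold w.h.p.*

*(i) We have $|T|\le8m$, $\|\Gamma_T-I\|\le\delta$, $\max_j|z_j|\le2L$ and $\|z_T-x_{-2}\mathbf 1\|\le4\sqrt m/\tau$.*

*(ii) For $x\ge x_{-1}$, the minimizer $g(x)$ is unique and continuous in $x$. It satisfies $|v_j^TDg(x)|\le\delta/\tau$ whenever $g_j(x)=0$, and*
$$\{j:z_j>x+\delta/\tau\}\subset\operatorname{supp}g(x)\subset\{j:z_j>x-\delta/\tau\}.$$

*Moreover:*

*(iii) For fixed $y\ge-1$, both $|T_y|/m$ and $\tau\,\mathbf 1^Tg(x_y)/m$ tend to $e^{-y}$ in probability.*

*In the random case, the lemma also holds if each $v_j$ is multiplied by the sign of $v_j^T\epsilon$ and $\tau$ is defined by $2s\bar\Phi(\tau)=m$.*

The proof is in Supplement A. The path of the active variables is a reparametrization of $g$. Put
$$b=\sqrt\rho\,u^TY,\qquad \lambda(x)=b+ax-\frac\rho a\mathbf 1^Tg(x).$$

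**Lemma 3.** *Under Conditions 1, w.h.p. the function $\lambda(\cdot)$ is continuous and strictly increasing on $[x_{-1},\infty)$, and the unique Lasso solution on $S$ at $\lambda(x)$ is $g(x)/a$. For fixed $y\ge-1$,*
$$\lambda(x_y)=\Lambda+\Delta\big(1-e^{-y}+o_P(1)\big).\tag{4}$$
*In addition, $h(Y)=\Lambda+O_P(1/\Lambda)$.*

*Proof.* Comparing the objectives at two penalties shows that $\mathbf 1^Tg(x)$ is nonincreasing, so $\lambda(\cdot)$ is strictly increasing. By (3), $b=\Lambda-a\tau+\Delta+o_P(\Delta)$. Lemma 2(iii) then gives (4) and, uniformly in $x\ge x_{-1}$,
$$\lambda(x)-ax=(1+o_P(1))\Lambda.\tag{5}$$

For $j\in S$,
$$X_j^T\big(Y-X_Sg(x)/a\big)=\lambda(x)-a\big(x-z_j+v_j^TDg(x)\big).$$
By the optimality conditions for $g$, this is at most $\lambda(x)$, with equality if $g_j(x)>0$. The inequality is strict outside $T$ by Lemma 2(ii). When $g_j(x)=0$, the expression is positive by (5) and Lemma 2(i)–(ii). So $g(x)/a$ solves the Lasso. It is the only solution because $X_T$ has full column rank.

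Finally, write each inactive column as a normalized Gaussian vector of $W$. By (F3), uniformly over $C$,
$$X_j^T\epsilon=\xi_j\big(1+O_P(\Lambda/\sqrt n)\big),$$
where the $\xi_j$ are independent standard Gaussian variables. By (F2), $\max|\xi_j|=\Lambda+O_P(1/\Lambda)$. The last claim follows since $\Lambda^2/\sqrt n=O(1/\Lambda)$. ∎

### 5.3 Properties of the calibrated responses

Let $A$ be a set on the part of the path described above. For $\lambda\ge\lambda_A(Y)$, the vector $\hat\beta(\lambda,Y)$ is supported in $A$. Since $X_A^TY'_A=X_A^TY$, it also solves the Lasso for $Y'_A$ restricted to $A$. Therefore $\lambda_A(Y'_A)<\lambda_A(Y)$ as soon as every $j\notin A$ satisfies
$$\big|X_j^T\big(Y'_A-X\hat\beta(\lambda,Y)\big)\big|<\lambda\quad\text{for all }\lambda\ge\lambda_A(Y).\tag{6}$$
Indeed, the restricted solution is continuous in $\lambda$, so its strict optimality conditions persist slightly below $\lambda_A(Y)$.

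**Lemma 4.** *Assume Conditions 1. Fix $\gamma'\in(1,\gamma)$ and let $\lambda_*=\Lambda+o_P(\Delta)$. Then w.h.p., for every set $A$ on the path with $\lambda_A(Y)\ge\lambda_*$, inequality (6) holds for every $j\in S\setminus A$ such that $|X_j^TR'_A|\le\gamma'L$.*

The proof is in Supplement A. The next lemma shows that, by the time the penalty comes near $\Lambda$, the residual has already become too small.

**Lemma 5.** *Under Conditions 1, there is $c>0$ such that w.h.p. every set $A$ on the path satisfies*
$$\lambda_A(Y)\ge\Lambda(1+c/L^2)\qquad\text{or}\qquad\|P_ER_A\|^2\le\nu-cmL^2.$$

*Proof.* Choose $\eta>0$ with $\gamma e^\eta<2\theta$. If $\lambda_A(Y)\ge\lambda(x_{\eta/2})$, the first alternative follows from (4). Otherwise $A\supset T_\eta$, by Lemmas 2 and 3. The span of $X_{A\cap S}$ then contains
$$\frac b{\rho|T_\eta|}\sum_{j\in T_\eta}X_j=(u^TY)u+t\sum_{j\in T_\eta}v_j,\qquad t=\frac{ab}{\rho|T_\eta|}=(\gamma e^\eta+o_P(1))L.$$
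Least squares fits $P_EY$ at least as well as this vector does, so
$$\|P_ER_A\|^2\le\|P_V\epsilon\|^2-|T_\eta|\,t\,\big(2\tau-(1+\delta)t\big).$$
The subtracted term is at least $cmL^2$ w.h.p. The first term is $\nu+O_P(\sqrt n)$, and (3) concludes. ∎

**Lemma 6.** *Under Conditions 1, w.h.p. an inactive variable enters the path after at most $2m$ active ones. The maximum of $p_A$ over the sets $A\subset S$ on the path tends to $0$ in probability.*

*Proof.* We have $h(Y)=\Lambda+o_P(\Delta)$. By (4) and Lemma 2, $A(h(Y))\subset T_{-1/2}$ and $|T_{-1/2}|\le2m$ w.h.p. This proves the first claim.

Put $\hat\sigma_A^2=\|R_A\|^2/(d-|A|)$. Since $\|R_A\|\le\|Y\|$ and $M^2=O(m\Lambda L)$, Conditions 1 give, uniformly over the sets considered,
$$\hat\sigma_A^2\le1+o_P(L^{-2}).\tag{7}$$
For $j\in C$, the left side of (6) equals $|X_j^TR'_A|$. Lemma 4 with $\lambda_*=h(Y)$, together with (F1), gives
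$$p_A\le6s\,\bar\Phi(\gamma'L/\hat\sigma_A)+6q\,\bar\Phi\big(\lambda_A(Y)/\hat\sigma_A\big).\tag{8}$$
The first term tends to $0$ because $\gamma'>1$.

For the second term we use Lemma 5. In its first alternative, (7) yields
$$\lambda_A(Y)^2/\hat\sigma_A^2\ge\Lambda^2+c\Lambda^2/L^2.$$
In its second alternative, the identity $\|R_A\|^2=\|P_ER_A\|^2+\|P_W\epsilon\|^2$ yields $\hat\sigma_A^2\le1-cmL^2/n$. As $\lambda_A(Y)\ge h(Y)$,
$$\lambda_A(Y)^2/\hat\sigma_A^2\ge\Lambda^2-O_P(1)+cmL^2\Lambda^2/n.$$
In both cases the excess over $\Lambda^2$ tends to infinity, uniformly in $A$. By (F2) and the definition of $\Lambda$, the second term of (8) tends to $0$. ∎

### 5.4 Consequences for the selection procedure

We first pass to the empirical p-values. Suppose that at most $n$ tests have $p_A\le\bar p$, where $\bar p\to0$. Put $\alpha'=1-e^{-\alpha}\le\alpha$. For $N\ge\log n$, the probability that one of these tests has $\hat p_A>\alpha'$ is at most
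$$n\,(2\bar p^{\,\alpha'})^N\longrightarrow0.\tag{9}$$
Neither criterion halts while all the $\hat p_A$ are at most $\alpha'$. By Lemma 6, under Conditions 1, both procedures select an inactive variable w.h.p., at a test with $|A|\le2m$.

*Proof of Theorem 2.* Suppose that $k\log^2p/n\to0$. Theorem 1 gives the upper bound $\alpha+o(1)$. When $\beta=0$, the first p-value is uniform, so $\mathrm{FWER}_k=\alpha_N\to\alpha$.

Now suppose that $k\log^2p/n\to\infty$, and let
$$r=\min\{k\log^2p/n,\ \log p/\log n\}^{1/4}\to\infty.$$
Use the random case with
$$s=\lceil p^{1/r^2}\rceil,\qquad q=p-s,\qquad\nu=\lfloor n/2\rfloor,\qquad m=\Big\lceil\frac{\sqrt r\,n}{L^2\Lambda^2}\Big\rceil.$$
Then $L\sim\Lambda/r$ and $\log s\ge r^2\log n$, so $\theta=1$. The two quantities in Condition 1.3 are equivalent to $r^{1/2}$ and $r^{-1/2}$, and $mL^2+L^6=o(n)$. Thus Conditions 1 hold. Finally, $m\asymp r^{5/2}n/\log^2p=o(k)$. ∎

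*Proof of Corollary 1.* If the claim were false, we could choose for each integer $r$ a counterexample $(n_r,N_r)$, with $n_r$ increasing and $r\log n_r\le n_r^{1/3}$. The preceding proof applies along this sequence with $k=p=n_r^r$, a contradiction. ∎

*Proof of Theorem 3.* Use the simplex case with $m=\lfloor n^{1-\kappa}\rfloor$. Then $\log m/\log s\to(1-\kappa)/\omega<3/4$. Also $mL^2\Lambda^2/n\asymp\log n$ and $m\Lambda L^3/n\asymp n^{-\kappa/2}L^3$, so Conditions 1 hold.

The correlation between two active columns is $\rho-(1-\rho)/(s-1)$. It is positive because $s\rho\to\infty$, and it is $o(n^{-1/2})$ because $\rho\asymp n^{3\kappa/2-1}/L$. The Gram matrix of the active columns is therefore positive definite. ∎

## 6 Discussion

Orthogonality between active and inactive covariates does not by itself protect the sequential procedure. In the range of Theorem 2, the additional restriction needed is on the model size, at the order $n/\log^2p$. This is smaller, by a factor $\log p$, than the size up to which selection causes a vanishing downward bias in the variance estimate. The reason is that the largest inactive correlation has relative fluctuations of order only $1/\log p$, so a vanishing bias can decide the test.

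The failure comes from calibrating the variance. If $\sigma$ is known and one simulates $R'_A=\sigma(I-P_A)\zeta$, the p-value of the first inactive variable is at least $\mathrm P(h(\sigma\zeta)\ge h(\epsilon)\mid\epsilon)$, which is uniform. Thresholding then has FWER at most $\alpha_N$ in every admissible model.

Conditioning also on the selection of $A$, as in Fithian et al. (2015), does not prevent the false selection in Lemma 6. Event (6) implies that $Y'_A$ selects $A$, so this conditioning can only raise the probability of (6). This agrees with their results, since the models rejected in that lemma are all incorrect.

Our examples are asymptotic and concern the linear model. They use many individually weak active variables and $p\gg n$, so they do not conflict with the simulations of Pluntz et al., which have at most ten active variables. We have not determined the worst-case FWER when $p\le n$. There is also a gap in terms of sparsity. For $p\ge n$, Theorem 1 gives asymptotic control when $(s+\log n)\log p\ll n$, whereas Theorem 3 needs $s^{3/4}\log p$ to exceed $n$ by a power of $n$.

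## References

Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields* 162.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1.

Fan, J., Guo, S. and Hao, N. (2012). Variance estimation using refitted cross-validation in ultrahigh dimensional regression. *J. R. Stat. Soc. B* 74.

Fithian, W., Taylor, J., Tibshirani, R. and Tibshirani, R. J. (2015). Selective sequential model selection. arXiv:1512.02565.

G'Sell, M. G., Wager, S., Chouldechova, A. and Tibshirani, R. (2016). Sequential selection procedures and false discovery rate control. *J. R. Stat. Soc. B* 78.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28.

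Lockhart, R., Taylor, J., Tibshirani, R. J. and Tibshirani, R. (2014). A significance test for the lasso. *Ann. Statist.* 42.

Pluntz, M., Dalmasso, C., Tubert-Bitter, P. and Ahmed, I. (2024). Simulation-calibration testing for inference in Lasso regressions. arXiv:2409.02269.

Su, W. J. (2018). When is the first spurious variable selected by sequential regression procedures? *Biometrika* 105.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *J. R. Stat. Soc. B* 58.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* 55.

# Supplementary material

## A Proofs of the lemmas

### A.1 Proof of Lemma 1

Partition the sphere into the Voronoi cells of the distinct points $\pm X_j$, $j\in C$. Each cell contains the shortest arc from its center to any of its points. Taking polar coordinates about each center, we see that $h(U)$ has a density $f(t)w(t)$ on $[0,1]$, where $f(t)=(1-t^2)^{(d-3)/2}$ and $w$ is nondecreasing. In particular,
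$$w(t)\int_t^1f\le G(t)\le1.$$

For $t\le1/2$, let $\eta=t/(2+2dt^2)$. On $[t,t+\eta]$ we have $-(\log f)'\le4dt$, so $\int_t^1f\ge e^{-2}\eta f(t)$. It follows that, almost everywhere on $(0,1/2]$,
$$-tG'(t)\le15(1+dt^2).$$

Put $t_*=\sqrt{2\log(qd)/d}\le1/2$. By (F1), $G(t_*)\le3/d$. Integrating the bound on $G'$ over $[(1-\delta)t,t]\cap(0,t_*]$, and using $-\log(1-\delta)\le2\delta$, gives the result. ∎

### A.2 Proof of Lemma 2

We solve the problem on $T$ and then check optimality outside $T$, as in the primal-dual witness method (Wainwright, 2009). The check uses a standard leave-one-out argument.

**The variables $z_j$.** They can be coupled with independent standard Gaussian variables $\xi_j$ so that $\max|z_j-\xi_j|=o_P(1/L)$.

- In the simplex case, take $z_j=\sqrt{s/(s-1)}\,(\xi_j-\bar\xi)$.
- In the random case, write $v_j$ as a normalized Gaussian vector. By (F3), the error is $O_P(L^2/\sqrt\nu)$.

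In the signed version, $\xi_j$ is replaced by $|\xi_j|$.

For fixed $y$ and $i=0,1,2$, it follows that
$$\frac1m\sum_{j\in T_y}\big(\tau(z_j-x_y)\big)^i\longrightarrow i!\,e^{-y}\quad\text{in probability}.\tag{10}$$
Indeed, for the $\xi_j$ the mean has this limit by (F2), and the variance is $O(1/m)$. Monotonicity in $y$ transfers the limit to the $z_j$.

Since $e^2<8$, (10) gives the first and last bounds in (i). The coupling gives $\max|z_j|\le2L$. In the simplex case, $\|\Gamma_T-I\|=O(m/s)$. In the random case, (F4) and a union bound over the sets of size $8m$ give $\|\Gamma_T-I\|=O(L\sqrt{m/\nu})$ w.h.p. This proves (i).

**Restricted solutions.** For $T'\subset T$, let $g^{T'}(x)$ be the minimizer among vectors supported in $T'$. On $T'$, its optimality conditions read
$$g=\big(z_{T'}-x\mathbf 1-(\Gamma_{T'}-I)g\big)_+.$$
Taking positive parts is a contraction. Hence, for $x,x'\ge x_{-1}$,
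$$\|g^{T'}(x)-(z_{T'}-x\mathbf 1)_+\|\le\delta\|g^{T'}(x)\|,\qquad\|g^{T'}(x)\|\le8\sqrt m/\tau,\tag{11}$$
$$\|g^{T'}(x)-g^{T'}(x')\|\le2\sqrt{8m}\,|x-x'|.\tag{12}$$
Also $g^{T'}(x)=0$ for $x\ge2L$.

**Leaving one variable out.** Put $f_j(x)=Dg^{T\setminus\{j\}}(x)$. We claim that, after enlarging $\delta$, w.h.p.
$$\max_j\sup_{x\ge x_{-1}}|v_j^Tf_j(x)|\le\delta/\tau.\tag{13}$$
In the simplex case, $|v_j^Tf_j(x)|=\|g^{T\setminus\{j\}}(x)\|_1/(s-1)=O(m/(s\tau))$, which proves the claim.

In the random case, $f_j(x)$ depends only on $\epsilon$ and the other columns. It is thus independent of $v_j$, taken before any change of sign. By (F1),
$$|v_j^Tf_j(x)|\le3L\|f_j(x)\|/\sqrt\nu$$
except with probability $3s^{-9}$. Take a union bound over $j$ and over a grid of mesh $1/s$ in $[x_{-1},2L]$. By (11) and (12), the left side of (13) is then
$$O\Big(\frac{L\sqrt{m/\nu}}\tau+\frac{\sqrt m}s\Big)=o(1/\tau).$$

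**Conclusion.** For $j\notin T$, (13) gives
$$z_j-v_j^TDg^T(x)\le x_{-2}+\delta/\tau<x.$$
So $g^T(x)$ is the unique unrestricted minimizer. For any $j$, we have $g_j(x)=0$ if and only if $z_j-v_j^Tf_j(x)\le x$, and in that case $Dg(x)=f_j(x)$. With (12) and (13), this proves (ii).

Finally, (11) gives
$$\mathbf 1^Tg(x)=\sum_j(z_j-x)_++o(m/\tau),$$
so (iii) follows from (10). ∎

### A.3 Proof of Lemma 4

For $j\in S$, the quantity $X_j^TP_AY$ depends only on $A\cap S$, which we denote by $B$. By (4) and Lemma 2, for each fixed $\eta>0$, w.h.p. all the sets $B$ under consideration lie in $T_{-\eta}$. Lemma 2(i) and (iii) then give, uniformly,
$$|B|\le(1+o_P(1))m,\qquad\|z_B\|\le(1+o_P(1))\sqrt m\,\tau.\tag{14}$$

**The least-squares fit.** Write $P_BY=X_Bw/a$ and $\psi=b-\rho\mathbf 1^Tw/a$. The normal equations are $\Gamma_Bw=z_B+(\psi/a)\mathbf 1$. Therefore
$$\psi=\frac{b-(\rho/a)\mathbf 1^T\Gamma_B^{-1}z_B}{1+(\rho/a^2)\mathbf 1^T\Gamma_B^{-1}\mathbf 1},$$
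with $\psi=b$ if $B$ is empty.

Recall that $m\rho=\Lambda/(\gamma L)\to\infty$. By (14), the numerator is within $(\theta/\gamma+o_P(1))\Lambda$ of $\Lambda$. The denominator lies between $1$ and $(1+o_P(1))\Lambda/(\gamma L)$. Thus
$$(\gamma-\theta-o_P(1))L\le\psi\le(1+\theta/\gamma+o_P(1))\Lambda.\tag{15}$$
Since $\gamma>\theta$, the normal equations also give $\|w\|=O(\sqrt m\,\psi)$ w.h.p.

**Its effect on unselected columns.** We claim that, uniformly in $B$ and $j\in S\setminus B$,
$$|v_j^TD_Bw|=o_P(\psi).\tag{16}$$
In the simplex case, the left side is at most $\|w\|_1/(s-1)=O(m\psi/s)$.

In the random case, $j$ has not yet entered, so $B$ is one of the sets
$$\bigcup_{x'>x}\operatorname{supp}g^{T\setminus\{j\}}(x').$$
These form a chain of at most $s$ sets. Neither the chain nor the corresponding vectors $D_Bw=P_VP_BY$ depend on $v_j$, because $Y=Mu+\epsilon$ does not. By (F1) and a union bound over at most $s^2$ pairs, w.h.p.
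$$|v_j^TD_Bw|\le3L\|D_Bw\|/\sqrt\nu=O\big(\psi L\sqrt{m/\nu}\big).$$
This proves (16).

**The optimality conditions.** Let $\lambda=\lambda(x)\ge\lambda_A(Y)$ and $j\in S\setminus A$. Then $g_j(x)=0$, and
$$X_j^T\big(Y'_A-X\hat\beta(\lambda,Y)\big)=\lambda-ax-\psi+av_j^TD_Bw-av_j^TDg(x)+X_j^TR'_A.$$
Suppose that $|X_j^TR'_A|\le\gamma'L$. By (15), (16), Lemma 2(ii) and $x\ge x_{-1}$, this expression is at most
$$\lambda-(\gamma-\gamma'-o_P(1))L<\lambda.$$
Using (5) as well, it is at least $-(\theta/\gamma+o_P(1))\Lambda$. This exceeds $-\lambda$, since $\theta<\gamma$ and $\lambda\ge(1-o_P(1))\Lambda$. ∎

## B Proof of Theorem 4

### B.1 Parameters

Put $\ell=\log n$ and use the random case with
$$s=\lfloor e^{\ell^5}\rfloor,\qquad q=\lfloor e^{\ell^{10}}\rfloor,\qquad m=\lfloor n\ell^{-13}\rfloor,\qquad\nu=\lfloor n\ell^{-7}\rfloor.$$
Then $mL^2\asymp n\ell^{-8}$, $mL^2\Lambda^2/n\asymp\ell^2$ and $m\Lambda L^3/n\asymp\ell^{-1/2}$. Conditions 1 hold with $\theta=1$.

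Let $J_1=\lfloor n\ell^{-12}\rfloor$ and $J_2=\lfloor n\ell^{-21/2}\rfloor$, and define $\lambda_i$ by $2q\bar\Phi(\lambda_i)=J_i$. By (F2), $0\le\Lambda^2-\lambda_i^2\le2\ell$, so $\lambda_i=\Lambda+o(\Delta)$.

Write $d_W=\dim W$. Apply the signed version of Lemma 2 to the inactive columns, with $(q,J_i,d_W)$ in place of $(s,m,\nu)$. In that version $z_j\ge0$, so by (ii) the minimizer also satisfies the two-sided optimality conditions. Up to signs, it is the unique Lasso solution on $C$. Hence w.h.p.
$$J_i/3\le|A(\lambda_i)\cap C|\le8J_i,\qquad|A(\lambda_2)\cap S|\le8m.\tag{17}$$
The path is continuous down to $\lambda_2$ and its sets have linearly independent columns, so criterion (6) still applies.

We will show that w.h.p. both procedures return a set between $A(\lambda_1)$ and $A(\lambda_2)$. Since $m=o(J_1)$, the theorem then follows from (17).

### B.2 Norm of a calibrated response

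Let $A\subset A(\lambda_2)$ be on the path. By Lemma 2(i) for the inactive columns,
$$\|P_W\epsilon\|^2-\|P_WR_A\|^2\asymp|A\cap C|\,\Lambda^2.\tag{18}$$
Bound (7) remains valid, because $|A|/n=o(L^{-2})$.

The projections $P_A$ and $P_W$ commute, and $\|R'_A\|=\|R_A\|$. Therefore
$$\|P_WY'_A\|^2=\|P_W\epsilon\|^2+\|P_ER_A\|^2-\|P_ER'_A\|^2.$$
By (1), $\|P_ER'_A\|^2/\|R_A\|^2$ is a ratio of chi-squared variables with $\nu+1-|A\cap S|$ and $d-|A|$ degrees of freedom. Apply (F3) to each, with $x=n\ell^{-10}$. For $(X,Y)$ in an event of probability tending to $1$, and for each such $A$, we obtain
$$\|P_WY'_A\|^2=d_W+\|P_ER_A\|^2-\nu\hat\sigma_A^2+o(n\ell^{-8})\tag{19}$$
outside an event of conditional probability at most $4\exp(-n\ell^{-10})$. The error term is uniform in $A$.

### B.3 The procedure reaches $A(\lambda_1)$

We show that $p_A\to0$ in probability, uniformly over the sets on the path with $\lambda_A(Y)\ge\lambda_1$. Lemma 6 covers $A\subset S$, so assume that $A$ contains an inactive variable.

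Then $\lambda_A(Y)\le h(Y)$, and Lemma 5 gives $\|P_ER_A\|^2\le\nu-cn\ell^{-8}$. By (17) and (18), $\hat\sigma_A^2\ge1-O(\ell^{-2})$. So (19) implies
$$\|P_WY'_A\|^2\le d_W(1-c\ell^{-8}).\tag{20}$$

If $j\in C\setminus A$, then $A$ also lies on the path computed without column $j$. That path has at most $n$ sets of size below $d$. Neither these sets nor their calibrated responses (1) depend on $X_j$. By (F1) and (F2), all the inequalities
$$|X_j^TY'_A|^2\le(\Lambda^2+4\ell)\,\|P_WY'_A\|^2/d_W\tag{21}$$
hold together, except with probability $6qn\bar\Phi(\Lambda)e^{-2\ell}=3/n$. By Markov's inequality, the conditional probability of an exception given $(X,Y)$ is $o_P(1)$.

Together, (20) and (21) give
$$|X_j^TY'_A|^2\le\Lambda^2-c\ell^2<(\lambda_1-1/\Lambda)^2.$$
Lemma 2(ii) gives $|X_j^TX\hat\beta(\lambda,Y)|\le1/\Lambda$ for $\lambda\ge\lambda_A(Y)$. So (6) holds on $C\setminus A$.

By Lemma 4 with $\lambda_*=\lambda_1$, it also holds on $S\setminus A$, except with conditional probability $6s\bar\Phi(\gamma'L/\hat\sigma_A)=o_P(1)$. This proves the claim about $p_A$. By (9), w.h.p. neither procedure halts before $A(\lambda_1)$.

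### B.4 The procedure does not pass $A(\lambda_2)$

Let $A=A(\lambda_2)$. Since $\|P_ER_A\|^2\le\nu$ by Lemma 5, (17) and (18) give $\hat\sigma_A^2\le1-c\ell^{-1/2}$. On the other hand, the distance from $P_V\epsilon$ to the span of $D_T$ gives
$$\|P_ER_A\|^2\ge\|P_V\epsilon\|^2-z_T^T\Gamma_T^{-1}z_T\ge\nu-O(n\ell^{-8}).$$
So (19) now implies
$$\|P_WY'_A\|^2\ge d_W(1+c\ell^{-15/2}).\tag{22}$$

We claim that w.h.p.
$$h(w)^2\ge(\Lambda^2-8\ell)\|w\|^2/d_W\qquad\text{for all }w\in W.\tag{23}$$
Fix a unit vector $w\in W$. By (F1) and (F2), each inactive column satisfies $\sqrt{d_W}|X_j^Tw|\ge\Lambda-3\ell/\Lambda$ with probability $n^{3-o(1)}/q$. The probability that none does is at most $e^{-n^2}$. Take a union bound over a $1/n$-net of the unit sphere with at most $(3n)^n$ points. Since $h$ is 1-Lipschitz, (23) follows.

By (22) and (23),
$$h(Y'_A)^2\ge\Lambda^2+c\ell^{5/2}>h(Y)^2.$$
For $\lambda$ between $h(Y)$ and $h(Y'_A)$, the Lasso solution for $Y'_A$ is nonzero on $C$. Its $C$-block cannot be supported in $A$, because $|X_j^TY'_A|=|X_j^TY|<\lambda$ on $A\cap C$. Hence $\lambda_A(Y'_A)>h(Y)\ge\lambda_A(Y)$ whenever (19) holds. Thus, w.h.p.,
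$$1-p_A\le4\exp(-n\ell^{-10}).$$

By Markov's inequality, $-\log(1-\hat p_A)\ge n\ell^{-10}/2$ w.h.p. The number of tests up to this one is at most $8J_2+8m+1=o(n\ell^{-10})$. Both criteria therefore halt at this test if they have not halted earlier. ∎
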